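\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Bg}{\mathfrak{C}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Consistency of the Depth for Curve Data:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lafaye de Micheaux, Mozharovskyi and Vimond (2021) extended Tukey's depth to
unparameterized curves in $\RR^d$. Their main theorem asserts that the sample
depth is consistent. We show that, as stated, it is false for every $d\geq3$,
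and we give a short proof of a corrected theorem. The proof yields the
original statement in full for $d\leq2$, with almost sure convergence. In any
dimension it yields that statement for every polygonal curve, for almost every
translate of an arbitrary curve, and whenever the mean arc-length measure gives
no mass to hyperplanes. All these cases follow from one condition, which is
necessary and sufficient for consistency of the Monte Carlo estimator of the
depth. A slightly modified depth is consistent with no condition at all.
\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the consistency of the curve depth of \citet{LMV}, referred to below
as LMV. This depth compares the arc-length measure $\mu$ of a curve with the
mean arc-length measure $Q$ of a random curve. At each point of the curve one
minimizes $Q(H)/\mu(H)$ over the halfspaces $H$ whose boundary passes through
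that point. The minimal ratios are then averaged along the curve.

The construction goes back to the halfspace depth of \citet{Tukey}, whose
consistency follows directly from the Glivenko--Cantelli theorem for
halfspaces \citep{DG}. For depths defined as integrals, \citet{NGOH} studied
measurability and consistency in general; we follow their approach of passing
from the integrand to the integral. What is specific to the curve depth is the
denominator $\mu(H)$, which can be arbitrarily small.

Theorem~3.1 of LMV asserts that the sample depth converges in probability to the
population depth whenever $\mu$ and $Q$ are non-atomic. (Our numbering and
statements refer to the arXiv version of February 20, 2020.) Their proof, the
only one we know of, goes through a Monte Carlo approximation. It uses three
auxiliary samples, a threshold on the denominator, a rate of uniform
convergence, Hoeffding's inequality and a case analysis of minimizing sequences.

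However, \emph{this theorem cannot be proved as stated, because it is false for
$d\geq3$}. Section~\ref{sec:examples} gives a distribution on circles for which
a curve has population depth $1/2$ and sample depth $0$, almost surely, for
every sample size. We have found no earlier report of this. A similar collapse
of sample depths to zero is known in infinite dimension \citep{KZ}. Here the
cause is that the infimum defining the Tukey depth need not be attained, a
phenomenon analyzed by \citet{PLN}.

Our proof of the corrected theorem does not control the denominator at all. If
a point has positive Tukey depth with respect to $Q$, the \emph{numerators} are
bounded below. They are then estimated with uniformly small relative error, and
relative errors are unchanged by division by $\mu(H)$. This gives the lower
bound. The upper bound is the law of large numbers, applied to one halfspace at
a time. No result of LMV is used.

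The paper is organized as follows. Section~\ref{sec:model} recalls the model.
Section~\ref{sec:depth} states the consistency results and the properties of
the depth, and Section~\ref{sec:mc} treats the Monte Carlo estimator.
Counterexamples are given in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes. The Supplementary Materials, appended
below, contain the proofs of all theorems. The main one takes up
Section~\ref{app:main}.

\section{The Statistical Model}\label{sec:model}

Let $\Bg_L$ be the space of unparameterized curves in $\RR^d$ of finite
positive length, equipped with the Fr\'echet metric. A curve $\Cc\in\Bg_L$ has
a length $L(\Cc)$, a locus $S_\Cc$ and a constant-speed parametrization
$\beta_\Cc:[0,1]\to\RR^d$. Its \emph{arc-length probability measure} $\mu_\Cc$
is the image of Lebesgue measure under $\beta_\Cc$.

Let $\Pp$ be the set of Borel probability measures on $\Bg_L$. We observe
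i.i.d.\ curves $\Xx_1,\ldots,\Xx_n$ with law $P\in\Pp$, and write $P_n$ for
their empirical distribution. Set
\[
Q_P(A)=\EE\,\mu_{\Xx_1}(A),\qquad
Q_n(A)=Q_{P_n}(A)=\frac1n\sum_{i=1}^n\mu_{\Xx_i}(A)
\]
for Borel sets $A\subset\RR^d$. As the definition of $Q_P$ presupposes,
$\mu_{\Xx_i}(A)$ is a random variable. When $\Cc$ and $P$ are fixed, we write
$\mu=\mu_\Cc$ and $Q=Q_P$.

\begin{rem}\label{rem:atoms}
The measures $\mu$, $Q$ and $Q_n$ are always non-atomic, so this hypothesis of
LMV can be omitted. Indeed $|\beta_\Cc'|=L(\Cc)>0$ almost everywhere, whereas
$\beta_\Cc'=0$ at each non-isolated point of a level set at which the
derivative exists.
\end{rem}

\section{Consistency of the Curve Depth}\label{sec:depth}

\subsection{Population and Sample Versions}

Let $\Ss$ be the unit sphere of $\RR^d$. For $u\neq0$ and $x\in\RR^d$, put
$H_{u,x}=\{y:\ y^\top u\geq x^\top u\}$.

\begin{definition}[Curve depth, LMV]
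With the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$, let
\[
D(x|Q,\mu)=\inf_{u\in\Ss}\frac{Q(H_{u,x})}{\mu(H_{u,x})},\qquad
D(\Cc|P)=\int D(x|Q_P,\mu_\Cc)\,d\mu_\Cc(x).
\]
The population depth of $\Cc$ is $D(\Cc|P)$, and its sample depth is
$D(\Cc|P_n)$.
\end{definition}

One of the halfspaces $H_{u,x}$ and $H_{-u,x}$ has $\mu$-mass at least $1/2$.
Hence, for any probability measure $Q$,
\begin{equation}\label{eq:two}
0\leq D(x|Q,\mu)\leq2 .
\end{equation}

\begin{definition}[Inner depth and exceptional set]
Let $h(x|Q)=\inf_{u\in\Ss}Q(H_{u,x})$ be the Tukey depth of $x$. The
\emph{inner depth} of $\Cc$ and the \emph{exceptional set} are
\begin{align*}
D^\circ(\Cc|P)&=\int_{\{h(\cdot|Q)>0\}}D(x|Q,\mu)\,d\mu(x),\\
E&=\{x\in\RR^d:\ h(x|Q)=0<D(x|Q,\mu)\}.
\end{align*}
\end{definition}

Thus $D^\circ(\Cc|P)\leq D(\Cc|P)$, with equality if and only if $\mu(E)=0$.

\begin{thm}\label{thm:main}
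For all $d\geq1$, $\Cc\in\Bg_L$ and $P\in\Pp$, almost surely,
\begin{equation}\label{eq:main}
D^\circ(\Cc|P)\leq\liminf_{n\to\infty}D(\Cc|P_n)
\leq\limsup_{n\to\infty}D(\Cc|P_n)\leq D(\Cc|P).
\end{equation}
In particular, $D(\Cc|P_n)\to D(\Cc|P)$ almost surely if $\mu(E)=0$. With no
condition, $D^\circ(\Cc|P_n)\to D^\circ(\Cc|P)$ almost surely.
\end{thm}

The next theorem shows that the condition $\mu(E)=0$ is mild. We denote by $K$
the closed convex hull of the support of $Q$.

\begin{thm}\label{thm:cases}
We have $\mu(E)=0$, and therefore $D(\Cc|P_n)\to D(\Cc|P)$ almost surely, in
each of the following cases:
\begin{enumerate}
\item[(a)] $d\leq2$;
\item[(b)] $Q$ gives no mass to any supporting hyperplane of $K$;
\item[(c)] $\Cc$ is polygonal;
\item[(d)] $\mu(\partial K)=0$. Whatever $\Cc$ and $P$ are, this holds for the
translate $\Cc+b$, for Lebesgue-almost every $b\in\RR^d$.
\end{enumerate}
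\end{thm}

\subsection{Properties}

The second theorem of LMV (their Theorem~3.2) lists three properties of the
depth. It is correct in every dimension. We include a short proof, in which
vanishing at infinity comes with an explicit bound.

\begin{thm}\label{thm:properties}
The curve depth takes values in $[0,1]$. It is unchanged when the same
similarity is applied to $\Cc$ and to the random curve. If $L(\Cc)\leq\ell$ and
$\rho=\max_{y\in S_\Cc}|y|$, then
\[
D(\Cc|P)\leq2\sqrt{Q\{z:\ |z|\geq\rho-\ell\}},
\]
and the right-hand side tends to $0$ as $\rho\to\infty$ with $\ell$ fixed.
\end{thm}

\section{Monte Carlo Implementation}\label{sec:mc}

LMV compute the depth as follows. Given the curves, draw independent points
$X_{i,j}\sim\mu_{\Xx_i}$ and $Y_j,Z_j\sim\mu$, for $i\leq n$ and $j\leq m$. Let
$\widehat Q$ and $\widehat\mu$ be the empirical measures of the $X_{i,j}$ and of
the $Y_j$. For a threshold $\Delta_m\in(0,1/2)$, put
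$\widetilde\mu(H)=\widehat\mu(H)\ind\{\widehat\mu(H)>\Delta_m\}$ and
\[
\widehat D(x)=\inf_{u\in\Ss}\frac{\widehat Q(H_{u,x})}{\widetilde\mu(H_{u,x})},
\qquad
\widehat D_{n,m}=\frac1m\sum_{j=1}^m\widehat D(Z_j).
\]
By the conventions on division by zero, this is the same as minimizing
$\widehat Q(H)/\widehat\mu(H)$ over the halfspaces with $\widehat Q(H)=0$ or
$\widehat\mu(H)>\Delta_m$, which is how LMV define the estimator. Its limit can
be identified in every case.

\begin{thm}\label{thm:mc}
Let $\Cc\in\Bg_L$, $P\in\Pp$ and $\Delta_m\to0$. Then, in probability,
$\widehat D_{n,m}\to D^\circ(\Cc|P)$ as $m,n\to\infty$, and
$\widehat D_{n,m}\to D^\circ(\Cc|P_n)$ as $m\to\infty$ with $n$ fixed. In
particular, $\widehat D_{n,m}$ is consistent for $D(\Cc|P)$ if and only if
$\mu(E)=0$.
\end{thm}

If $d\leq2$ or $\Cc$ is polygonal, Theorem~\ref{thm:cases} applies to both $P$
and $P_n$. We then recover all of Theorem~3.1 in the supplement of LMV, without
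its condition on the rate at which $\Delta_m$ decreases.

\section{Examples With a Closed-Form Depth}\label{sec:examples}

The examples are in $\RR^3$. They remain valid in $\RR^d\supset\RR^3$, since the
only new trace of a halfspace on $\RR^3$ is the whole of $\RR^3$, which has
ratio $1$. We write points as $(a,z)\in\RR^2\times\RR$ and call $z$ the height.

\paragraph{Circles above a circle: consistency fails.}
Let $\Cc$ be the unit circle at height $0$. With probability $1/2$ the random
curve is $\Cc$. Otherwise it is the horizontal circle of radius $2$ and center
$(0,T)$, where $T$ is uniform on $(0,1)$. All the hypotheses of LMV hold. We
claim that
\begin{equation}\label{eq:counter}
D(\Cc|P)=\tfrac12,\qquad D(\Cc|P_n)=0\quad\text{for all $n$, almost surely.}
\end{equation}

Fix $x=(a,0)$ with $|a|=1$, and let $u=(v,w)\neq0$. If $v=0$, then $H_{u,x}$
contains $S_\Cc$. If $v\neq0$, then $2|v|>v^\top a$, so the point $(2v/|v|,0)$
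is interior to $H_{u,x}$; this point belongs to the support of $Q$. In both
cases $Q(H_{u,x})>0$. Since $Q\geq\mu/2$, every ratio is at least $1/2$. The
direction $u=(0,-1)$ gives exactly $1/2$. Hence $D(x|Q,\mu)=1/2$.

Now choose $t>0$ smaller than the heights of all the large circles in the
sample, and take $u=(a,-2/t)$. Then $x^\top u=1$, whereas $y^\top u\leq2-2=0$
on each of these circles. Moreover $H_{u,x}\cap S_\Cc=\{x\}$. Therefore
$Q_n(H_{u,x})=0$ and $D(x|Q_n,\mu)=0$. This proves \eqref{eq:counter}.

\begin{rem}
The same halfspace shows that $\widehat D(x)=0$ almost surely, contrary to
Lemma~3.4 in the supplement of LMV. The proof of that lemma bounds the effect
of replacing $\widehat Q$ by $Q$ by $\sup_H|\widehat Q(H)-Q(H)|/\Delta_m$. This
requires $\widehat\mu(H)\geq\Delta_m$, which need not hold for the halfspaces
admitted because $\widehat Q(H)=0$.
\end{rem}

\paragraph{A circle with a mast: dropping $0/0$ does not help.}
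Suppose that halfspaces with $\mu(H)=0$ are left out of the infimum. Let $\Cc$
run once around the unit circle at height $0$ and then along the segment from
$(e_1,0)$ to $(e_1,1)$, where $e_1=(1,0)$. Cut $\Cc$ at the heights $1-2^{-k}$,
$k\geq1$, and let $P$ select a piece with probability proportional to its
length. Then $Q=\mu$, so the population depth is $1$.

Any finite sample lies strictly below some height $t\in(0,1)$. For $x=(a,0)$
with $|a|=1$ and $a\neq e_1$, take $u=(a,(1-a^\top e_1)/t)$. The halfspace
$H_{u,x}$ meets the circle only at $x$, and it meets the segment exactly at the
heights $z\geq t$. Thus $Q_n(H_{u,x})=0<\mu(H_{u,x})$. The sample point depth
vanishes at all these $x$, and by \eqref{eq:two} the sample depth is at most
$2/(2\pi+1)<1$.

\paragraph{Two curves: the upper bound can be the limit.}
Let $\Cc$ be the unit circle at height $0$. Let $\Cc'$ be a polygonal curve that
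has positive height except at three points of height $0$, whose triangle
contains $S_\Cc$ in its relative interior. Let $P$ give mass $1/2$ to each of
$\Cc$ and $\Cc'$.

For $x=(a,0)\in S_\Cc$ and $v\neq0$, one of the three points is interior to
$H_{(v,w),x}$. As in the first example, it follows that $D(\Cc|P)=1/2$. On the
other hand $Q(H_{(a,w),x})\to0$ as $w\to-\infty$, so $D^\circ(\Cc|P)=0$.
Finally, the two sample frequencies tend to $1/2$, so $Q_n(H)/Q(H)\to1$
uniformly over the halfspaces with $Q(H)>0$. Hence $D(\Cc|P_n)\to1/2$, although
$\widehat D_{n,m}\to0$ by Theorem~\ref{thm:mc}.

\section{Concluding Remarks}\label{sec:conclusion}

The consistency theorem of LMV holds as stated exactly when $d\leq2$. In higher
dimension it can fail only if a positive fraction of the curve lies on the
boundary of $K$. Curves obtained by linear interpolation of recorded points are
never affected. The condition $\mu(E)=0$ is necessary and sufficient for the
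Monte Carlo estimator. For the exact sample depth it is only sufficient: the
first and third examples show that either bound in \eqref{eq:main} can be the
limit when the two differ. We have not characterized the pairs $(\Cc,P)$ with
$\mu(E)>0$ for which the exact sample depth is consistent. The question
disappears if one uses $D^\circ$, which is always consistent and is the
quantity that the Monte Carlo scheme estimates.

\appendix
\section*{Supplementary Materials}

\section{Two Classical Tools}\label{app:tools}

For a set function $A$, let $\|A\|=\sup_H|A(H)|$, the supremum being over closed
halfspaces. Besides elementary measure theory and convexity, we use two
results.

\paragraph{Glivenko--Cantelli theorem for halfspaces.}
If $R_n$ is the empirical measure of $n$ i.i.d.\ points with an arbitrary law
$R$ on $\RR^d$, then $\|R_n-R\|\to0$ almost surely, and hence in mean
(\citealp{VC}; \citealp[Chapter~II]{Pollard}).

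\paragraph{Measurable projection.}
If $(\Omega,\mathcal F)$ is a measurable space and $S$ is a Polish space, the
projection on $\Omega$ of a set in $\mathcal F\otimes\mathcal B(S)$ is
measurable for the completion of any probability measure on $\mathcal F$
\citep[Proposition~8.4.4]{Cohn}. The masses of $H_{u,x}$ under our random
measures are jointly measurable in $(\omega,x,u)$. Their infima and suprema,
and those of their ratios and differences, are therefore measurable for the
completed measures, to which we apply Fubini's theorem.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:gc}
Almost surely, $\varepsilon_n:=\|Q_n-Q\|\to0$.
\end{lemma}

\begin{proof}
We use a standard conditioning argument. Given the curves, draw independent
points $X_i\sim\mu_{\Xx_i}$. Unconditionally these points are i.i.d.\ with law
$Q$, so their empirical measure $R_n$ satisfies $\|R_n-Q\|\to0$ almost surely.
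Let $\EE'$ denote expectation over the points with the curves held fixed. Then
$Q_n(H)=\EE'R_n(H)$ for every $H$, so $\varepsilon_n\leq\EE'\|R_n-Q\|$. By
bounded convergence, this tends to $0$ for almost every sequence of curves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$, and write $D(x)=D(x|Q,\mu)$, $D_n(x)=D(x|Q_n,\mu)$ and $h(x)=h(x|Q)$.

\textit{1. Upper bound.}
For a fixed halfspace $H$, the strong law of large numbers gives
$Q_n(H)/\mu(H)\to Q(H)/\mu(H)$ almost surely in $[0,\infty]$. This includes the
case $0/0$, because $Q(H)=0$ forces $Q_n(H)=0$ almost surely. Applying it to
each halfspace of a minimizing sequence for $D(x)$, we get
\begin{equation}\label{eq:upper}
\limsup_n D_n(x)\leq D(x)\quad\text{almost surely.}
\end{equation}

\textit{2. Lower bound.}
Suppose that $h(x)>0$. Every $H=H_{u,x}$ has $Q(H)\geq h(x)$, so
\[
Q_n(H)\geq Q(H)-\varepsilon_n\geq\Bigl(1-\frac{\varepsilon_n}{h(x)}\Bigr)Q(H).
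\]
Once $\varepsilon_n<h(x)$, dividing by $\mu(H)$ and minimizing over $u$ gives
$D_n(x)\geq(1-\varepsilon_n/h(x))D(x)$. By Lemma~\ref{lem:gc}, whether or not
$h(x)>0$,
\begin{equation}\label{eq:lower}
\liminf_n D_n(x)\geq D(x)\ind\{h(x)>0\}\quad\text{almost surely.}
\end{equation}

\textit{3. Integration.}
By Fubini's theorem, almost surely, \eqref{eq:upper} and \eqref{eq:lower} hold
for $\mu$-almost every $x$. Since $0\leq D_n\leq2$, Fatou's lemma applied to
$D_n$ and to $2-D_n$ gives \eqref{eq:main}.

\textit{4. The inner depth.}
If $h(x)>0$, then almost surely $D_n(x)\to D(x)$ and
$h(x|Q_n)\geq h(x)-\varepsilon_n>0$ for large $n$. If $h(x)=0$, then
$\EE\,h(x|Q_n)\leq\inf_u\EE\,Q_n(H_{u,x})=0$, so $h(x|Q_n)=0$ almost surely.
In both cases $D_n(x)\ind\{h(x|Q_n)>0\}\to D(x)\ind\{h(x)>0\}$ almost surely.
Fubini's theorem and bounded convergence finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cases}}

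The passage to a limiting halfspace in the next lemma is the first step in the
construction of flag halfspaces by \citet[proof of Theorem~1]{PLN}.

\begin{lemma}\label{lem:E}
\textup{(i)} Every point of $E$ belongs to $K$ and lies on a supporting
hyperplane of $K$ of positive $Q$-mass.
\textup{(ii)} For every line $\Lambda$, we have $\mu(E\cap\Lambda)=0$.
\end{lemma}

\begin{proof}
Let $x\in E$. By compactness of $\Ss$, there are $u_k\to u$ with
$Q(H_{u_k,x})\to0$.

(i) Each interior point of $H_{u,x}$ belongs to $H_{u_k,x}$ for large $k$. By
Fatou's lemma the interior of $H_{u,x}$ is $Q$-null, so $K\subset H_{-u,x}$.
Since $D(x|Q,\mu)>0$, no halfspace $H_{v,x}$ is $Q$-null. This gives
$Q(\partial H_{u,x})>0$. It also gives $x\in K$, by the separation theorem.

(ii) We have $\mu(H_{u_k,x})\leq Q(H_{u_k,x})/D(x|Q,\mu)\to0$. If
$x\in\Lambda$, each $H_{u_k,x}$ contains one of the two closed rays of $\Lambda$
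starting at $x$, so one of these rays is $\mu$-null. Thus $E\cap\Lambda$ is
covered by the $\mu$-null closed rays of $\Lambda$. Their union is already the
union of countably many of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cases}]
Case (b) follows from (i), and case (c) from (ii). If $d=1$, then (b) applies
because $Q$ has no atoms. If $d=2$, only countably many lines have positive
$Q$-mass, since two distinct lines meet in a $Q$-null set. These lines cover $E$
by (i), so $\mu(E)=0$ by (ii). For (d), note that $E\subset\partial K$ by (i).
The boundary of a convex set is Lebesgue-null, so Fubini's theorem gives
$\int\mu(\partial K-b)\,db=0$. Hence $\mu_{\Cc+b}(\partial K)=0$ for almost
every $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:properties}}

\textit{1. Boundedness.}
Fix $x$. A given $y\neq x$ lies on $\partial H_{u,x}$ only for a null set of
directions $u$. As $Q\{x\}=0$, Fubini's theorem provides $u$ with
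$Q(\partial H_{u,x})=0$. Then
$Q(H_{u,x})+Q(H_{-u,x})=1\leq\mu(H_{u,x})+\mu(H_{-u,x})$, so one of the two
ratios is at most $1$. Thus $D(x|Q,\mu)\leq1$.

\textit{2. Similarity invariance.}
Let $f(x)=rAx+b$, with $r>0$ and $A$ orthogonal. This map multiplies all lengths
by $r$, so it carries $\mu$ and $Q$ to the corresponding measures of the
transformed curves. It also maps $H_{u,x}$ onto $H_{Au,f(x)}$. All the ratios
are therefore preserved.

\textit{3. Vanishing at infinity.}
Take $y\in S_\Cc$ with $|y|=\rho$, and put $u=y/\rho$ and
$\eta=Q\{z:|z|\geq\rho-\ell\}$. Every $x\in S_\Cc$ has $x^\top u\geq\rho-\ell$,
so $Q(H_{u,x})\leq\eta$. For $t>0$, the set $\{x:\mu(H_{u,x})\leq t\}$ is a
union of nested halfspaces of $\mu$-mass at most $t$, so its own mass is at
most $t$. The point depth is at most $1$ on this set, and at most $\eta/t$ on
the rest of $S_\Cc$. Hence $D(\Cc|P)\leq t+\eta/t$, and we minimize over $t$.
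\qed

\section{Proof of Theorem~\ref{thm:mc}}

When $m,n\to\infty$, put $R=Q$. When $n$ is fixed, condition on the curves and
put $R=Q_n$. In both regimes $\EE\,\widehat Q(H)=R(H)$. Also
$0\leq\widehat D\leq2$ as in \eqref{eq:two}, because $\Delta_m<1/2$.

\textit{1. Uniform convergence.}
In the first regime, $\widehat Q$ is the average over $j$ of the measures
$n^{-1}\sum_i\delta_{X_{i,j}}$, each based on $n$ i.i.d.\ points with law $Q$.
In the second, it is the average over $i$ of the measures
$m^{-1}\sum_j\delta_{X_{i,j}}$, each based on $m$ i.i.d.\ points with law
$\mu_{\Xx_i}$. Moreover $\|\widetilde\mu-\widehat\mu\|\leq\Delta_m$. The
triangle inequality and the Glivenko--Cantelli theorem show that
$\xi:=\|\widehat Q-R\|+\|\widetilde\mu-\mu\|$ tends to $0$ in mean.

\textit{2. Pointwise convergence.}
Fix $x$ and let $h=h(x|R)$. If $h=0$, then $\EE\,h(x|\widehat Q)\leq h=0$. As
$\widehat Q$ takes finitely many values, almost surely some $H_{u,x}$ is
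$\widehat Q$-null, and $\widehat D(x)=0$. If $h>0$, then on the event
$\{\xi<h/2\}$ every $H=H_{u,x}$ satisfies $\widehat Q(H)\geq h/2$ and
\[
\left|\frac{\widetilde\mu(H)}{\widehat Q(H)}-\frac{\mu(H)}{R(H)}\right|
\leq\frac{2\|\widetilde\mu-\mu\|}{h}+\frac{2\|\widehat Q-R\|}{h^2}
\leq\frac{2\xi}{h^2}.
\]
Taking suprema over $u$ gives $|1/\widehat D(x)-1/D(x|R,\mu)|\leq2\xi/h^2$.
Both depths are at most $2$, so they differ by at most $8\xi/h^2$. In either
case, $\widehat D(x)\to D(x|R,\mu)\ind\{h>0\}$ in probability, and hence in
mean.

\textit{3. Integration.}
By Fubini's theorem and bounded convergence, $\int\widehat D\,d\mu$ converges
in mean to $D^\circ(\Cc|P)$ in the first regime, and to $D^\circ(\Cc|P_n)$ in
the second. Given the $X_{i,j}$ and the $Y_j$, the estimator $\widehat D_{n,m}$
is an average of $m$ i.i.d.\ variables in $[0,2]$. It has mean
$\int\widehat D\,d\mu$ and variance at most $1/m$, so it has the same limit.
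\qed

\end{document}
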